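\documentclass[a4paper,10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ren}{\mathcal{R}}
\newcommand{\Lik}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dv}{\,\Vert\,}

\title{Near-optimal complexity of zigzag sampling from a cold start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many partial derivatives are needed to sample from a distribution on $\R^d$ with an $L$-smooth potential and log-Sobolev constant $m$. With $\kappa=L/m$, a proximal variant of the zigzag sampler reaches error $\varepsilon$ in chi-square divergence, or in any R\'enyi divergence of fixed order, from a Gaussian cold start with $O(\kappa d\log^4(\kappa d/\varepsilon))$ partial derivatives in expectation. Every algorithm needs $\Omega(\kappa d/\log^5\kappa)$ of them once $d\ge\log_2\kappa$. For strongly log-concave targets, Lu and Wang had obtained $\widetilde O(\kappa^2d^{3/2})$ for the zigzag sampler from a warm start, and the best cold-start bound for it was $\widetilde O(\kappa^{1/2}d^{7/4}+\kappa d^{5/4})$. If the derivatives carry sub-Gaussian noise of size $\sigma$, our cost grows by $\widetilde O(\sigma^2d/m)$, which is also optimal. Finally, from a warm start the ordinary zigzag process can be simulated until it mixes, with small failure probability, at cost $\widetilde O(\kappa d)$.
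\end{abstract}

\section{Introduction and Main Results}

Many computations in Bayesian inference and statistical physics come down to drawing samples from a density proportional to $e^{-U}$ on $\R^d$, with $d$ large. The best understood algorithms discretize Langevin or Hamiltonian dynamics and evaluate the whole gradient of $U$ at each step. Samplers built on piecewise deterministic Markov processes (PDMPs) instead follow an explicit flow and consult $U$ only at random event times. The zigzag process \cite{BFR} is the coordinate-wise member of this family. Each of its events needs a single partial derivative, and an unbiased estimate of that derivative is enough. Its cost is therefore measured by the number of partial derivatives evaluated.

\smallskip

Lu and Wang \cite{LW} bounded this cost for strongly log-concave targets with condition number $\kappa\ll d/\log d$. They showed that, from a warm start, $\widetilde O(\kappa^2d^{3/2})$ evaluations give a small error in chi-square divergence; here and below $\widetilde O$ hides logarithmic factors. They conjectured that order $\kappa d$ is attainable, and noted that the natural way to reach it, truncating the event rates, biases the output. They also hoped to remove the warm start through an entropy contraction, which has since been shown to fail \cite{MW}. Lu and Luo \cite{LL1,LL2} lowered the cost to $\widetilde O(\kappa d^{5/4})$ from a warm start and $\widetilde O(\kappa^{1/2}d^{7/4}+\kappa d^{5/4})$ from a cold start. In this paper we reach $\widetilde O(\kappa d)$ in chi-square divergence with no warm start, no restriction on $\kappa$ or on the accuracy, and a log-Sobolev inequality in place of convexity. We also prove a matching lower bound for all algorithms.

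\subsection{Algorithm and Assumptions}

The target is $\ud\mu\propto e^{-U(x)}\ud x$. We write $\rho(X)$ for the law of $X$ and $\nu=\mathcal N(0,\Id)$. The letter $C$ denotes universal constants. For $q>1$ the R\'enyi divergence is
\[
\Ren_q(\rho_1\dv\rho_2)=\frac1{q-1}\log\int\Bigl(\frac{\ud\rho_1}{\ud\rho_2}\Bigr)^q\ud\rho_2 .
\]
It dominates the KL divergence, and $\Ren_2=\log(1+\chi^2)$.

\begin{assumption}\label{as:U}
The potential is $C^2$ with $-L\,\Id\le\nabla^2U\le L\,\Id$. For some $0<m\le L$, the target satisfies the log-Sobolev inequality
\[
\KL(\rho\dv\mu)\le\frac1{2m}\int\Bigl|\nabla\log\frac{\ud\rho}{\ud\mu}\Bigr|^2\ud\rho\qquad\text{for all }\rho .
\]
Moreover $|\nabla U(0)|^2\le GLd$ for a known $G\ge1$. We set $\kappa=L/m$.
\end{assumption}

The setting of \cite{LW}, where $m\,\Id\le\nabla^2U\le L\,\Id$ and $0$ is the minimizer, is a special case with $G=1$, by the Bakry--\'Emery criterion \cite{BGL}.

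\begin{assumption}\label{as:oracle}
A query $(x,i)$ returns $\partial_iU(x)+\zeta$. Given the past, the law of $\zeta$ depends only on $(x,i)$, measurably, and $\E e^{t\zeta}\le e^{\sigma^2t^2/2}$ for all $t\in\R$.
\end{assumption}

Exact derivatives correspond to $\sigma=0$. Positive $\sigma$ covers, for example, subsampling of a sum whose terms have bounded derivatives.

\smallskip

The algorithm has two layers. The outer one is the proximal sampler \cite{LST,CCSW} with step size $h$:
\begin{equation}\label{eq:prox}
X_0\sim\mathcal N\bigl(0,\tfrac1{2L}\Id\bigr),\qquad Y_k=X_k+\sqrt h\,\xi_k,\qquad X_{k+1}=Y_k+\sqrt h\,Z_k .
\end{equation}
Here the $\xi_k\sim\nu$ are independent, and $Z_k$ is meant to be a sample from
\begin{equation}\label{eq:muW}
\ud\mu_W\propto\exp\bigl(-\tfrac12|z|^2-W(z)\bigr)\ud z,\qquad W(z)=U(Y_k+\sqrt h\,z).
\end{equation}
Its convergence rests on the following known estimate, which is the forward step in the proof of \cite[Theorem 3]{CCSW}.

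\begin{proposition}[\cite{CCSW}]\label{prop:heat}
If $\mu$ satisfies the log-Sobolev inequality with constant $m$, then for all $\rho$, $q>1$ and $h>0$,
\[
\Ren_q\bigl(\rho*\mathcal N(0,h\Id)\dv\mu*\mathcal N(0,h\Id)\bigr)\le(1+mh)^{-1/q}\,\Ren_q(\rho\dv\mu).
\]
\end{proposition}

Given an order $q\ge2$ and a tolerance $\eta\in(0,\frac12]$, we fix
\begin{equation}\label{eq:param}
r=4q,\quad n=\Bigl\lceil24\log\frac d\eta\Bigr\rceil,\quad B=\sqrt{160n},\quad\delta=\frac1{rB^2},\quad h=\Bigl(\frac L\delta+\frac{\sigma^2}{\delta^2}\Bigr)^{-1}.
\end{equation}
One query to $U$ then gives an estimate $\widehat\partial_iW(z)=\partial_iW(z)+\zeta$, and
\begin{equation}\label{eq:W}
-\delta\,\Id\le\nabla^2W\le\delta\,\Id,\qquad\E e^{t\zeta}\le e^{\delta^2t^2/2}\quad(t\in\R).
\end{equation}
We write $\widehat\nabla W(z)$ for the vector obtained from $d$ such queries.

\smallskip

The inner layer, Algorithm~\ref{alg:inner}, produces $Z_k$. For any center $c\in\R^d$, the potential of $\mu_W$ is, up to a constant, $\frac12|z-c|^2$ plus the remainder $W(z)+c\cdot z$, whose gradient is
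\[
g(z)=\nabla W(z)+c .
\]
As in the factorised Boomerang sampler \cite{BGKR}, we integrate the quadratic part exactly, by $\dot z=v$, $\dot v=-(z-c)$, and account for the remainder by flips $v_i\to-v_i$. This is a zigzag process in angular coordinates. Indeed, started from $(x,\xi)$, the position is $z_i=c_i+(x_i-c_i)\cos\theta_i+\xi_i\sin\theta_i$ with $\dot\theta_i=\pm1$, a flip reverses $\dot\theta_i$, and $v_ig_i(z)$ is $\dot\theta_i$ times the $\theta_i$-derivative of the remainder. We use the flip rate $1+\frac12v_ig_i(z)$ with both factors clipped, writing $[u]_a=\max\{-a,\min\{u,a\}\}$.

Clipping is harmless only if $g$ is small, so the center must be chosen well. Computing it from the moving particle would destroy invariance. We therefore run two particles, each of which supplies the center for the other.

\begin{algorithm}[ht]
\caption{Two-particle zigzag sampler for $\mu_W$}\label{alg:inner}
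\begin{algorithmic}[1]
\State $J\gets\bigl\lceil\log_2\bigl((2d+8|\widehat\nabla W(0)|^2)/\eta\bigr)\bigr\rceil$.\label{step:J}
\State Draw $x,\tilde x$ independently from $\mathcal N(0,\frac12\Id)$.
\For{$j=1,\dots,J$}\Comment{one sweep}
\State $x\gets\textsc{Move}(x,\tilde x)$, and then $\tilde x\gets\textsc{Move}(\tilde x,x)$.
\EndFor
\State \Return $x$.
\Statex
\Procedure{Move}{$x,\tilde x$}
\State $c\gets-\widehat\nabla W(\tilde x)$.
\Repeat\Comment{one attempt}
\State $z\gets x$.
\For{$k=1,\dots,n$}\Comment{one window}
\State Draw $v\sim\nu$ and follow $\dot z=v$, $\dot v=-(z-c)$ for time $\pi/2$.
\State Meanwhile run $d$ independent Poisson clocks of rate $2$.
\State When clock $i$ rings, flip $v_i$ with probability $\frac12+\frac14[v_i]_B\,[\widehat\partial_iW(z)+c_i]_{\delta B}$.
\EndFor
\Until{in this attempt, every coordinate had a window in which it did not flip}
\State \Return $z$.
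\EndProcedure
\end{algorithmic}
\end{algorithm}

We call \eqref{eq:prox}, with $Z_k$ the output of Algorithm~\ref{alg:inner}, the \emph{proximal zigzag sampler}.

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:U} and \ref{as:oracle} hold, let $q\ge2$ and $\varepsilon\in(0,1]$, and put
\[
\ell=\log\frac{2qGd\,(L+\sigma^2)}{m\varepsilon}.
\]
Run the proximal zigzag sampler for $N=\lceil4q\ell/(mh)\rceil$ steps with $\eta=e^{-C_0\ell}$, where $C_0$ is a sufficiently large universal constant. Then
\[
\Ren_q(\rho(X_N)\dv\mu)\le\varepsilon,
\]
and the expected number of queries is
\[
O\Bigl(q^2\kappa d\,\ell^4+q^3\,\frac{\sigma^2d}{m}\,\ell^5\Bigr).
\]
\end{theorem}

Taking $q=2$, $G=1$, $\sigma=0$ and accuracy $\varepsilon/2$ gives the result in the setting of \cite{LW}.

\begin{corollary}\label{cor:slc}
Suppose $m\,\Id\le\nabla^2U\le L\,\Id$ and $\nabla U(0)=0$. For all $d$, $\kappa$ and $\varepsilon\in(0,1]$, the proximal zigzag sampler returns $X$ with $\chi^2(\rho(X)\dv\mu)\le\varepsilon$ after $O\bigl(\kappa d\log^4(2\kappa d/\varepsilon)\bigr)$ evaluations of partial derivatives of $U$ in expectation.
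\end{corollary}

This is the order $\kappa d$ of \cite[Conjecture 2]{LW}. Our logarithms have higher powers than conjectured. On the other hand, the conjectured bound contains the factor $\log\chi^2(\rho(X_0)\dv\mu)$, which can be of order $d$ for a cold start, and ours does not. If $d$ partial derivatives count as one gradient, the cost is $\widetilde O(\kappa)$ gradients, with no power of the dimension.

\smallskip

No algorithm does better than Theorem~\ref{thm:main}, apart from logarithms and the dependence on $q$.

\begin{theorem}\label{thm:lower}
Fix $d,m,L,\sigma$ and $G=1$. Suppose that a randomized adaptive algorithm makes at most $Q$ queries in expectation and returns a sample within total variation distance $\frac1{10}$ of $\mu$, whenever Assumptions \ref{as:U} and \ref{as:oracle} hold.
\begin{enumerate}
\item[(a)] If $\kappa\ge C$ and $d\ge\log_2\kappa$, then $Q\ge\kappa d/(C\log^5\kappa)$, even for $\sigma=0$.
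\item[(b)] We have $Q\ge\sigma^2d/(5m)$, even if the algorithm only has to handle Gaussian targets.
\end{enumerate}
\end{theorem}

In particular, when $\sigma^2\ge L$, Theorem~\ref{thm:main} is already optimal among strongly log-concave targets.

\smallskip

Our last result concerns the ordinary zigzag process $(X_t,V_t)$ studied in \cite{LW}. There $\dot X_t=V_t$, coordinate $i$ of the velocity flips at rate $(v_i\partial_iU(x))_+$, and the velocity is redrawn from $\nu$ at rate $\sqrt L$. Suppose $m\,\Id\le\nabla^2U\le L\,\Id$ and $(X_0,V_0)\sim\mu_0\otimes\nu$. By \cite[Theorem 1]{LWrate}, in the form given in \cite[Proposition 1.1]{LW}, there is a universal $K\ge1$ with
\begin{equation}\label{eq:LWrate}
\chi^2(\rho(X_T)\dv\mu)\le K\exp\Bigl(-\frac{mT}{K\sqrt L}\Bigr)\chi^2(\mu_0\dv\mu).
\end{equation}
Following a suggestion in \cite[Section 3]{LW}, the \emph{truncated zigzag sampler} proposes flips of coordinate $i$ at rate $\Lambda|v_i|$, for a constant $\Lambda$, and accepts each with probability $\min\{1,(v_i\partial_iU(x))_+/(\Lambda|v_i|)\}$. Its motion and refreshments are those of the zigzag process.

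\begin{theorem}\label{thm:plain}
Suppose $m\,\Id\le\nabla^2U\le L\,\Id$, $\sigma=0$, $1+\chi^2(\mu_0\dv\mu)\le A$ and $\varepsilon\in(0,1]$. Set
\[
T=\frac{K\sqrt L}m\log\frac{KA}\varepsilon,\qquad\Lambda^2=2L\log\frac{2A(1+\sqrt LTd)}{\varepsilon^2}.
\]
Then $\chi^2(\rho(X_T)\dv\mu)\le\varepsilon$, and the truncated zigzag sampler can be coupled with the zigzag process so that they agree on $[0,T]$ with probability at least $1-\varepsilon$. Its expected number of queries is
\[
O\Bigl(\kappa d\,\log\frac{2A}\varepsilon\,\log^{1/2}\frac{2\kappa dA}\varepsilon\Bigr).
\]
\end{theorem}

The algorithm of \cite{LW}, stopped at its query budget, has a guarantee of the same form. Theorem~\ref{thm:plain} lowers that budget by a factor $\kappa\sqrt d$, up to $\log^{1/2}(2\kappa d)$. It controls the output of the truncated sampler in total variation only. Theorem~\ref{thm:main} bounds the chi-square divergence of the actual output, truncation bias included.

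\subsection{Previous Works}

The closest results are the zigzag bounds of Lu and Wang \cite{LW} and Lu and Luo \cite{LL1,LL2} quoted above, all of which simulate the process exactly. Lu and Luo \cite{LL2} also show that the ordinary zigzag process can need time of order $\sqrt{R/m}$ when the initial R\'enyi divergence is $R$, so a logarithmic dependence on $R$ requires a change of algorithm.

\smallskip

Among other methods that avoid full gradients, Ascolani, Lavenant and Zanella \cite{ALZ} proved that one update of the random-scan Gibbs sampler contracts the KL divergence by $1-1/(\kappa d)$ for strongly log-concave targets. This gives $\widetilde O(\kappa d)$ exact conditional draws from a cold start in KL divergence, which does not control $\chi^2$. Kook and Vempala \cite{KV} obtain R\'enyi guarantees for such targets with $\widetilde O(q\kappa d)$ function values, from a start whose relative density has $L^q$ norm at most $10$. Theorem~\ref{thm:main} gives R\'enyi accuracy from a cold start, and it allows non-convex potentials and noisy derivatives.

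\smallskip

With full gradients and a log-Sobolev inequality, high accuracy is reached with $\widetilde O(\kappa d^{1/2})$ gradients in \cite{AC,FYC} and with $\widetilde O(\kappa d^{1/5})$ in \cite{cloud}. Building on \cite{OAI}, Guo et al.\ \cite{Guo} reach total variation error $\varepsilon$ from a stationary point with $C_\gamma\kappa(d+\kappa+\varepsilon^{-1})^\gamma$ gradients, for any $\gamma>0$. Multiplied by $d$, each of these exceeds our bound. Some gap is unavoidable: Zhou and Suzuki \cite{ZS} show that $\exp(\Omega(\log^{1/3}d))$ gradients are needed already for $\kappa=2$. They also prove an $\Omega(\kappa)$ gradient lower bound under a log-Sobolev inequality, by hiding mass in a small region. Theorem~\ref{thm:lower}(a) uses a cruder form of that idea in many independent blocks, and gains the factor $d$. For strongly log-concave targets, $\widetilde O(\kappa^{1/2}d^{1/4})$ gradients suffice from a warm start \cite{PBPS,YGC}, which is cheaper than our bound when $\kappa\gg\sqrt d$. High-accuracy sampling from light-tailed stochastic gradients was established in \cite{CCDR}.

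\smallskip

Several ingredients of our method are borrowed. A PDMP is run inside the proximal sampler in \cite{PBPS}. Centering the event rates at a reference point goes back to \cite{BFR,BGKR}, and letting one particle tune the move of another is the principle of ensemble samplers \cite{GW}. Deriving hypercontractivity from a Harnack inequality is due to F.-Y.~Wang \cite{Wang}, and proving Harnack inequalities by coupling and change of measure to \cite{ATW}. We combine these with Maurey's property $(\tau)$ \cite{Maurey}. The errors of the outer iteration are accumulated as in \cite{AC}. The main new step is a Harnack inequality, with a small dimension-free constant, between a clipped zigzag process and an exact one.

\section{Strategy of the Proof}

Theorem~\ref{thm:main} reduces to the following statement about the inner layer.

\begin{proposition}\label{prop:inner}
Under \eqref{eq:param} and \eqref{eq:W}, the output $Z$ of Algorithm~\ref{alg:inner} satisfies $\Ren_q(\rho(Z)\dv\mu_W)\le36\eta$. The expected number of queries is at most $Cdn\log\bigl((d+|\nabla W(0)|^2)/\eta\bigr)$.
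\end{proposition}

We prove this by showing that one sweep is hypercontractive, up to a factor close to one. Each sweep then halves the R\'enyi divergence, so an initial divergence of order $d$ costs only $O(\log d)$ sweeps. The key observation is that two trajectories with the same refreshed velocities and the same flips end at the same point, while their likelihoods are close because $\nabla W$ varies slowly.

\smallskip

We first record two elementary bounds. Call a random vector $H\in\R^k$ \emph{$s$-sub-Gaussian} if $\E e^{u\cdot H}\le e^{s|u|^2/2}$ for all $u$. In that case
\begin{equation}\label{eq:subg}
\E e^{|H|^2/(4s)}\le2^{k/2},\qquad\E(|H_j|-a)_+\le\frac{2s}a\,e^{-a^2/(2s)}\quad(a>0).
\end{equation}
The first follows by averaging over $u\sim\mathcal N(0,\frac1{2s}\Id)$, and the second by integrating the Chernoff bound. It is known (see, e.g., \cite{ACshift}) that
\begin{equation}\label{eq:score}
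\nabla U\text{ is $L$-sub-Gaussian under }\mu .
\end{equation}
To see this, integrate the inequality $e^{-U(x)+u\cdot\nabla U(x)}\le e^{-U(x-u)+L|u|^2/2}$ over $x$.

\smallskip

Let $\tau=n\pi/2$ be the duration of an attempt, and let $P_c$ be the Markov kernel of \textsc{Move} given the center $c$. We compare it with an \emph{exact process}, which is never simulated. This process $(z_t,v_t)_{t\le\tau}$ has the same flow and the same $n$ windows as an attempt, is never restarted, and has flip rates
\begin{equation}\label{eq:exact}
\lambda_i(z,v)=1+\tfrac12[v_i]_B[g_i(z)]_{\delta B}+e_i(z,v),\qquad e_i(z,v)=\bigl(v_ig_i(z)-[v_i]_B[g_i(z)]_{\delta B}\bigr)_+ .
\end{equation}
We write $\E^c_x$ for its expectation when $z_0=x$. The next three lemmas are proved in the appendix.

\begin{lemma}\label{lem:inv}
For every $c$ the exact process is non-explosive. If $z_0\sim\mu_W$, then $(z_t,v_t)\sim\mu_W\otimes\nu$ for all $t\le\tau$.
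\end{lemma}

The effect of clipping is measured by
\[
D_c(z,v)=\sum_{j=1}^{2d}H_j^2\,\one\{|H_j|>B/2\},\qquad H=\bigl(v,\,g(z)/\delta\bigr)\in\R^{2d}.
\]

\begin{lemma}[Harnack inequality]\label{lem:harnack}
Let $r'=r/(r-1)$. For all $c,x,x'\in\R^d$ and all bounded measurable $f\ge0$,
\[
P_cf(x)\le e^{3\eta}\,e^{|x-x'|^2/64}\,\Phi(x'),
\]
where
\[
\Phi(x')=\Bigl(\E^c_{x'}\bigl(f(z_\tau)e^{\Gamma}\bigr)^{r'}\Bigr)^{1/r'},\qquad\Gamma=\frac1{40r\tau}\int_0^\tau D_c(z_t,v_t)\ud t .
\]
\end{lemma}

Here $D_c$ is evaluated along the exact process only. Since $x'$ will be integrated against $\mu_W$, it is enough to control $D_c$ in equilibrium. We never need to bound the partial derivatives along a trajectory of the algorithm.

\begin{lemma}\label{lem:defect}
Let $z,\tilde x\sim\mu_W$ and $v\sim\nu$ be independent, and let $c=-\widehat\nabla W(\tilde x)$. Then $\E e^{D_c(z,v)/40}\le e^{3\eta}$.
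\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:inner}]
All norms are taken with respect to $\mu_W$ or $\mu_W\otimes\mu_W$. Write $e^{-V}$ for the density of $\mu_W$, so that $\frac12\Id\le\nabla^2V\le\frac32\Id$. Put $p=r/(r-2)$ and $q'=q/(q-1)$. Since $r=4q\ge8$,
\begin{equation}\label{eq:exponents}
p\le8,\qquad\frac1{r'}=\frac1p+\frac1r,\qquad\frac1p\ge\frac1r+\frac1{q'} .
\end{equation}

\emph{Step 1: one move.} Let $F=e^{-3\eta}P_cf$ and $\epsilon>0$. Lemma~\ref{lem:harnack} gives $F(x)^8(\Phi(x')+\epsilon)^{-8}\le e^{|x-x'|^2/8}$. Strong convexity gives $V(x)+V(x')\ge2V(\frac{x+x'}2)+\frac18|x-x'|^2$. Hence
\[
\Bigl(F(x)^8e^{-V(x)}\Bigr)^{1/2}\Bigl((\Phi(x')+\epsilon)^{-8}e^{-V(x')}\Bigr)^{1/2}\le e^{-V(\frac{x+x'}2)} .
\]
The Pr\'ekopa--Leindler inequality yields $\int F^8\ud\mu_W\int(\Phi+\epsilon)^{-8}\ud\mu_W\le1$. By Jensen's inequality the second integral is at least $(\|\Phi\|_1+\epsilon)^{-8}$. Letting $\epsilon\to0$, we get $\|F\|_8\le\|\Phi\|_1\le\|\Phi\|_{r'}$.

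Now $\|\Phi\|_{r'}$ is the $L^{r'}$ norm of $f(z_\tau)e^\Gamma$ for the exact process started from $\mu_W$. By H\"older's inequality and Lemma~\ref{lem:inv}, it is at most $\|f\|_p(\E e^{r\Gamma})^{1/r}$. Applying Jensen's inequality to the time average in $\Gamma$, and Lemma~\ref{lem:inv} again, we obtain
\[
\|P_cf\|_8\le e^{3\eta}w(c)\|f\|_p,\qquad w(c)=\Bigl(\int e^{D_c/40}\ud(\mu_W\otimes\nu)\Bigr)^{1/r}.
\]
The kernel $P^{\tilde x}$ of $\textsc{Move}(\cdot,\tilde x)$ is the average of $P_c$ over $c=-\widehat\nabla W(\tilde x)$. Put $\omega(\tilde x)=e^{3\eta}\,\E[w(c)\mid\tilde x]$. The triangle inequality, Jensen's inequality and Lemma~\ref{lem:defect} give
\begin{equation}\label{eq:move}
\|P^{\tilde x}f\|_8\le\omega(\tilde x)\|f\|_p,\qquad\|\omega\|_r\le e^{4\eta}.
\end{equation}

\emph{Step 2: one sweep.} The kernel of a sweep is $S=S_1S_2$, where $S_1$ applies $P^{\tilde x}$ in the variable $x$ and $S_2$ applies $P^x$ in the variable $\tilde x$. Let $f(x,\tilde x)\ge0$ be bounded and $u=S_2f$. In the following mixed norms, the norm written last is taken first:
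\begin{align*}
\|Sf\|_4\le\|S_1u\|_{L^4_{\tilde x}L^8_x}
&\le\|\omega\|_8\,\|u\|_{L^8_{\tilde x}L^p_x}&&\text{by \eqref{eq:move} and H\"older,}\\
&\le\|\omega\|_8\,\|u\|_{L^p_xL^8_{\tilde x}}&&\text{by Minkowski, as $p\le8$,}\\
&\le\|\omega\|_8\,\|\omega(x)f(x,\tilde x)\|_p&&\text{by \eqref{eq:move},}\\
&\le\|\omega\|_r^2\,\|f\|_{q'}\le e^{8\eta}\|f\|_{q'}&&\text{by H\"older and \eqref{eq:exponents}.}
\end{align*}
Let $\varphi_j$ be the density of $(x,\tilde x)$ after $j$ sweeps, relative to $\mu_W\otimes\mu_W$. By duality, then interpolation between $L^1$ and $L^2$, and $q\ge2$,
\[
\|\varphi_{j+1}\|_q\le e^{8\eta}\|\varphi_j\|_{4/3}\le e^{8\eta}\|\varphi_j\|_2^{1/2}\le e^{8\eta}\|\varphi_j\|_q^{1/2}.
\]
Consequently
\begin{equation}\label{eq:halving}
\log\|\varphi_j\|_q\le2^{-j}\log\|\varphi_0\|_q+16\eta .
\end{equation}

\emph{Step 3: the start.} Let $b=\nabla W(0)=\nabla V(0)$. Then
\[
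b\cdot x+\tfrac14|x|^2\le V(x)-V(0)\le b\cdot x+\tfrac34|x|^2\le|b|^2+|x|^2 .
\]
The lower bound gives $e^{V(0)}\le(4\pi)^{d/2}e^{|b|^2}$. The upper bound then shows that the density of $\mathcal N(0,\frac12\Id)$ relative to $\mu_W$ is at most $2^de^{2|b|^2}$. Write $\hat b=b+\zeta$ for the estimate used in line~\ref{step:J}. We have
\[
\log\|\varphi_0\|_q\le2d+4|b|^2\le2d+8|\hat b|^2+8|\zeta|^2 ,
\]
so \eqref{eq:halving} and the choice of $J$ give $\log\|\varphi_J\|_q\le17\eta+4\eta|\zeta|^2/d$. The vector $\zeta$ is $\delta^2$-sub-Gaussian, and \eqref{eq:subg} with Jensen's inequality gives $\E e^{4\eta|\zeta|^2/d}\le2^{8\eta\delta^2}\le e^\eta$. The sweeps are independent of $\zeta$, so the final pair has density $\E\varphi_J$, whose $L^q$ norm is at most $e^{18\eta}$. Passing to the first marginal, $\Ren_q(\rho(Z)\dv\mu_W)\le18\eta q'\le36\eta$.

\emph{Step 4: cost.} A given clock is silent during a given window with probability $e^{-\pi}\ge\frac1{24}$, independently across windows. Whatever $x$ and $c$ are, it follows that
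\begin{equation}\label{eq:fail}
\pp(\text{an attempt fails})\le de^{-n/24}\le\eta .
\end{equation}
An attempt makes $2d\tau$ queries on average, so by Wald's identity a move makes at most $d+4d\tau$. Finally $\E|\hat b|^2\le|b|^2+d$, so $\E J\le C\log((d+|b|^2)/\eta)$ by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $R_k=\Ren_q(\rho(X_k)\dv\mu)$. As in \cite{Guo}, the log-Sobolev inequality controls the Gaussian start. Let $\psi=\log(\ud\rho(X_0)/\ud\mu)$, so that $\psi(x)=\psi(0)+U(x)-U(0)-L|x|^2$. Smoothness gives
\[
\sup\psi\le\psi(0)+\tfrac12Gd,\qquad\E\psi(X_0)\ge\psi(0)-\tfrac34d,\qquad|\nabla\psi(x)|\le\sqrt{GLd}+3L|x| .
\]
The log-Sobolev inequality gives $\E\psi(X_0)\le\frac1{2m}\E|\nabla\psi(X_0)|^2\le(G+\frac92)\kappa d$. Therefore $R_0\le\sup\psi\le7\kappa Gd$.

Let $X\sim\mu$ and $Y=X+\sqrt h\,\xi$ with $\xi\sim\nu$ independent. Given $Y=y$, the variable $(X-y)/\sqrt h$ has the law \eqref{eq:muW} with $Y_k=y$. By Proposition~\ref{prop:inner}, for every $y$, the law of $X_{k+1}$ given $Y_k=y$ has $\Ren_q$-divergence at most $36\eta$ from the law of $X$ given $Y=y$. Factorizing the joint densities, we get
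\[
R_{k+1}\le\Ren_q\bigl(\rho(Y_k,X_{k+1})\dv\rho(Y,X)\bigr)\le\Ren_q(\rho(Y_k)\dv\rho(Y))+36\eta\le(1+mh)^{-1/q}R_k+36\eta ,
\]
where the last step is Proposition~\ref{prop:heat}. Since $mh\le1$,
\begin{equation}\label{eq:Rk}
R_k\le7\kappa Gd\,e^{-kmh/(2q)}+36k\eta .
\end{equation}
We have $e^\ell\ge4\kappa Gd/\varepsilon\ge4$, so for $k=N$ the first term is at most $7\kappa Gd\,e^{-2\ell}\le\varepsilon/2$. By \eqref{eq:param}, $n\le CC_0\ell$ and $\delta^{-1}\le CC_0q\ell$. Hence
\begin{equation}\label{eq:N}
N\le CC_0^2\Bigl(q^2\kappa\,\ell^2+q^3\,\frac{\sigma^2}m\,\ell^3\Bigr)\le CC_0^2\,\varepsilon\,e^{6\ell}.
\end{equation}
For $C_0\ge6$ this gives $36N\eta\le CC_0^2\,4^{6-C_0}\varepsilon$, which is at most $\varepsilon/2$ once $C_0$ is a large universal constant. Thus $R_N\le\varepsilon$.

It remains to count queries. By \eqref{eq:Rk}, $\KL(\rho(X_k)\dv\mu)\le R_k\le8\kappa Gd$ for $k\le N$. The Donsker--Varadhan inequality, \eqref{eq:subg} and \eqref{eq:score} give
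\[
\frac1{4L}\E|\nabla U(X_k)|^2\le\KL(\rho(X_k)\dv\mu)+\log\E_\mu e^{|\nabla U|^2/(4L)}\le9\kappa Gd .
\]
In step $k$ we have $\nabla W(0)=\sqrt h\,\nabla U(Y_k)$, and so
\[
\E|\nabla W(0)|^2\le2h\,\E|\nabla U(X_k)|^2+2h^2L^2d\le C\kappa Gd .
\]
By Proposition~\ref{prop:inner} and Jensen's inequality, each step makes $O(d\ell^2)$ queries on average. Multiplying by the first bound in \eqref{eq:N} completes the proof.
\end{proof}

For the ordinary zigzag process, the warm start lets us use an equilibrium estimate directly.

\begin{proof}[Proof of Theorem \ref{thm:plain}]
The bound on $\chi^2(\rho(X_T)\dv\mu)$ follows from \eqref{eq:LWrate}. Split the flip rate of the zigzag process as
\[
(v_i\partial_iU)_+=\min\{(v_i\partial_iU)_+,\Lambda|v_i|\}+(v_i\partial_iU-\Lambda|v_i|)_+ ,
\]
and generate the two parts by separate clocks. The first part is the flip rate of the truncated sampler, so the two processes can be coupled to agree until the first flip of the second kind. Let $\beta(x)$ be the probability of such a flip in $[0,T]$ when $X_0=x$ and $V_0\sim\nu$.

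The law $\mu\otimes\nu$ is invariant for the zigzag process. We bound the probability of a flip of the second kind by the expected number of them. By \eqref{eq:subg}, \eqref{eq:score} and $\Lambda\ge\sqrt L$,
\[
\int\beta\ud\mu\le T\sum_{i=1}^d\E_\nu|v_i|\;\E_\mu(|\partial_iU|-\Lambda)_+\le2\sqrt LTd\,e^{-\Lambda^2/(2L)}\le\frac{\varepsilon^2}A .
\]
As $\beta^2\le\beta$, the Cauchy--Schwarz inequality gives $\int\beta\ud\mu_0\le\varepsilon$. Flips do not change $|v_i|$, so at every time it has mean at most $1$ in the truncated sampler. The expected number of proposals is therefore at most $\Lambda dT$, which has the stated order.
\end{proof}

Theorem~\ref{thm:lower} is independent of the above and is proved in Appendix~\ref{app:lower}.

\section{Discussion}

One may ask whether the ordinary zigzag process also mixes in nearly dimension-free time when it starts from a Gaussian at the minimizer. The lower bounds of \cite{LL2} use other initial laws, but their mechanism, the bounded speed of each coordinate, shows that it does not. For $d\ge2$ let
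\[
U(x)=\frac12|x|^2+\frac12\sum_{i=2}^d(u_i)_+^2,\qquad u_i=x_i+\frac{x_1}{\sqrt{d-1}} .
\]
This potential is $1$-strongly convex, has a $3$-Lipschitz gradient and is minimized at $0$. Put $a=\E_\mu(u_2)_+$. From $\E_\mu\nabla U=0$ we get $\E_\mu x_2=-a$ and $\E_\mu x_1=-a\sqrt{d-1}$. Hence $\E_\mu u_2=-2a$ and $\E_\mu|u_2|=4a$. The conditional density of $x_2$ given the other coordinates is at most $1$, so $\E_\mu|u_2|\ge\frac14$. Under $\mu$, the coordinate $x_1$ thus has mean at most $-\sqrt{d-1}/16$ and variance at most $1$. The zigzag process moves each coordinate at mean speed at most $1$, so from $\mathcal N(0,\frac13\Id)$ it needs time of order at least $\sqrt d$. Algorithm~\ref{alg:inner} avoids this because its center can jump far along a single coordinate.

\smallskip

Some questions remain. The targets in Theorem~\ref{thm:lower}(a) are not log-concave, and we do not claim that the factor $\kappa$ is optimal for strongly log-concave targets with exact derivatives. We have not optimized the constants, the logarithms or the powers of $q$, and like \cite{LW} we count queries and not arithmetic operations. We also do not know whether the truncated sampler of Theorem~\ref{thm:plain} is itself accurate in chi-square divergence at the stated cost.

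\appendix

\section{Proof of Lemma \ref{lem:inv}}

\begin{proof}
Redrawing $v$ preserves $\mu_W\otimes\nu$, so it suffices to consider one window. The flow and the flips both conserve $|z-c|^2+|v|^2$, and the rates are continuous. The process therefore stays in a ball $\mathcal B=\{|z-c|^2+|v|^2\le R\}$ on which the rates are bounded, and it does not explode. Let $F_i$ flip the $i$-th velocity coordinate. On $C(\mathcal B)$ the generator is
\[
\mathcal Af=v\cdot\nabla_zf-(z-c)\cdot\nabla_vf+\sum_{i=1}^d\lambda_i(z,v)\bigl(f(z,F_iv)-f(z,v)\bigr).
\]
This is a bounded perturbation of the generator of a rotation group, so $C^1(\mathcal B)$ is a core.

Clipping is odd, so \eqref{eq:exact} gives $\lambda_i(z,v)-\lambda_i(z,F_iv)=v_ig_i(z)$. The density of $\mu_W\otimes\nu$ is proportional to $\exp(-\frac12|z-c|^2-\frac12|v|^2-W(z)-c\cdot z)$. The flow is divergence free and tangent to $\partial\mathcal B$. Integrating by parts, the transport part of $\mathcal Af$ has integral $\int_{\mathcal B}f\,v\cdot g\ud(\mu_W\otimes\nu)$. Substituting $v\to F_iv$, the jump part has the opposite integral. So the restriction of $\mu_W\otimes\nu$ to $\mathcal B$ is invariant, and we let $R\to\infty$.
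\end{proof}

\section{Proof of Lemma \ref{lem:harnack}}

\begin{proof}
\emph{Coupling.} A \emph{history} consists of the $n$ velocities drawn at the starts of the windows and a finite list of flips $(t_j,i_j)\in[0,\tau]\times\{1,\dots,d\}$. A history and a starting point determine a trajectory. Let $(z_t,v_t)$ and $(z_t',v_t')$ be the trajectories from $x$ and $x'$ with the same history.

For each $i$, consider the pair $(z_{t,i}-z_{t,i}',\,v_{t,i}-v_{t,i}')\in\R^2$. The flow rotates it at unit speed, a flip of coordinate $i$ changes the sign of its second entry, and the start of a window sets its second entry to zero. Hence
\begin{equation}\label{eq:nonexp}
|z_t-z_t'|^2+|v_t-v_t'|^2\le|x-x'|^2\qquad(0\le t\le\tau).
\end{equation}
In a window where coordinate $i$ does not flip, the pair turns through $\pi/2$, so its first entry is zero at the end of that window. Both entries are then zero in all later windows. Let $\mathcal G$ be the set of histories in which every coordinate has such a window. We have shown that $z_\tau=z_\tau'$ on $\mathcal G$.

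\smallskip

\emph{Change of measure.} Let $\mathbb Q$ be the law of the history when the velocities are independent with law $\nu$ and the flips form $d$ independent Poisson processes of rate $1$. For positive predictable rates $u=(u_i(t))$ that do not lead to explosion, the law of the history with flip rates $u$ has $\mathbb Q$-density \cite[Chapter VI]{Bremaud}
\[
\Lik[u]=\prod_ju_{i_j}(t_j)\,\exp\Bigl(-\int_0^\tau\sum_i(u_i(t)-1)\ud t\Bigr).
\]
We evaluate rates at left limits and drop $t$ from the notation. An attempt from $x$ and the exact process from $x'$ have the respective flip rates
\[
a_i=1+\tfrac12[v_i]_B\,\E_\zeta[g_i(z)+\zeta]_{\delta B},\qquad b_i=\bar b_i+e_i(z',v'),\quad\text{where }\ \bar b_i=1+\tfrac12[v_i']_B[g_i(z')]_{\delta B}.
\]
Here $\E_\zeta$ averages over the noise of the query $(z,i)$. Since $\delta B^2=1/r$, both $a_i$ and $\bar b_i$ lie in $[1-\frac1{2r},1+\frac1{2r}]$. In particular the rates $u_i=a_i^rb_i^{1-r}$ are bounded, so $\E_{\mathbb Q}\Lik[u]=1$. Directly from the definition of $\Lik$,
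\[
\Lik[a]=\Lik[u]^{1/r}\Lik[b]^{1/r'}e^{I},\qquad I=\frac1r\int_0^\tau\sum_i\Psi(a_i,b_i)\ud t,\qquad\Psi(a,b)=a^rb^{1-r}-ra+(r-1)b .
\]
The output of \textsc{Move} is the endpoint of an attempt conditioned on $\mathcal G$. By \eqref{eq:fail}, this event has probability at least $1-\eta\ge e^{-2\eta}$. Using $z_\tau=z_\tau'$ on $\mathcal G$, and then H\"older's inequality,
\begin{equation}\label{eq:holder}
P_cf(x)\le e^{2\eta}\,\E_{\mathbb Q}\bigl[\Lik[a]\,f(z_\tau')\bigr]\le e^{2\eta}\Bigl(\E_{\mathbb Q}\bigl[\Lik[b]\,(f(z_\tau')e^I)^{r'}\bigr]\Bigr)^{1/r'}.
\end{equation}

\emph{A pathwise bound on $I$.} Since $\partial_b\Psi\le r$, we have $\Psi(a_i,b_i)\le\Psi(a_i,\bar b_i)+re_i(z',v')$. Also $a_i/\bar b_i\le1+(r-\frac12)^{-1}$ and $\bar b_i\ge\frac{15}{16}$. Taylor's formula for $y\mapsto y^r$ at $y=1$ therefore gives
\[
\Psi(a_i,\bar b_i)\le\frac{r(r-1)}{2\bar b_i}\Bigl(1+\frac1{r-1/2}\Bigr)^{r-2}(a_i-\bar b_i)^2\le2r^2(a_i-\bar b_i)^2 .
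\]
Clipping is $1$-Lipschitz, so
\[
2|a_i-\bar b_i|\le\delta B|v_i-v_i'|+B|g_i(z)-g_i(z')|+B\beta_i,\qquad\beta_i=\bigl|\E_\zeta[g_i(z')+\zeta]_{\delta B}-[g_i(z')]_{\delta B}\bigr| .
\]
We always have $\beta_i\le\E|\zeta|\le\delta$. If $|g_i(z')|\le\delta B/2$, then $\E\zeta=0$ and \eqref{eq:subg} give $\beta_i\le\E(|\zeta|-\delta B/2)_+\le\delta e^{-B^2/8}$. Let $M$ be the number of indices $i$ with $|g_i(z')|>\delta B/2$. Using \eqref{eq:nonexp}, the bound $|g(z)-g(z')|\le\delta|z-z'|$ and $de^{-B^2/4}\le\eta$, we obtain
\[
\sum_i(a_i-\bar b_i)^2\le\tfrac34\delta^2B^2\bigl(|x-x'|^2+M+\eta\bigr).
\]
Since $B^2/4\ge\frac32$, we have $\frac32M\le D_c(z',v')$. Next let $H=(v',g(z')/\delta)$. The term $e_i(z',v')$ vanishes unless $\max\{|H_i|,|H_{d+i}|\}>B$, and it is at most $|v_i'g_i(z')|\le\delta\max\{H_i^2,H_{d+i}^2\}$. Hence $\sum_ie_i(z',v')\le\delta D_c(z',v')$. Combining these bounds with $r\delta B^2=1$,
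\[
\frac1r\sum_i\Psi(a_i,b_i)\le\tfrac32\delta\bigl(|x-x'|^2+M+\eta\bigr)+\delta D_c(z',v')\le2\delta\bigl(|x-x'|^2+\eta+D_c(z',v')\bigr).
\]
Finally $\tau\le2n$, so $2\delta\tau\le1/(40r)$ by \eqref{eq:param}. Therefore
\[
I\le\frac{|x-x'|^2}{64}+\eta+\frac1{40r\tau}\int_0^\tau D_c(z_t',v_t')\ud t .
\]
Under $\Lik[b]\,\mathbb Q$ the primed trajectory is the exact process from $x'$. Inserting the last bound into \eqref{eq:holder} proves the lemma.
\end{proof}

\section{Proof of Lemma \ref{lem:defect}}

\begin{proof}
Here $g(z)=\nabla W(z)-\nabla W(\tilde x)-\zeta$, where $\zeta$ is $\delta^2$-sub-Gaussian given $(z,\tilde x,v)$. The potential of $\mu_W$ is $\frac12$-strongly convex. By the Bakry--\'Emery criterion and Herbst's argument \cite[Chapter 5]{BGL}, every $l$-Lipschitz function $F$ satisfies $\E_{\mu_W}e^{F-\E F}\le e^{l^2}$. We apply this to $F=\pm u\cdot\nabla W/\delta$, which is $|u|$-Lipschitz. The two means cancel, so $\E e^{u\cdot g(z)/\delta}\le e^{5|u|^2/2}$. As $v$ is independent of $g(z)$, the vector $H=(v,g(z)/\delta)$ is $5$-sub-Gaussian.

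For $\mathcal S\subset\{1,\dots,2d\}$ let $H_{\mathcal S}$ be the corresponding subvector. By \eqref{eq:subg}, $\E e^{|H_{\mathcal S}|^2/20}\le2^{|\mathcal S|/2}$ for each fixed $\mathcal S$. For the random set $\mathcal S=\{j:|H_j|>B/2\}$,
\[
\frac{D_c(z,v)}{40}=\frac{|H_{\mathcal S}|^2}{40}\le\frac{|H_{\mathcal S}|^2}{20}-\frac{B^2}{160}|\mathcal S|=\frac{|H_{\mathcal S}|^2}{20}-n|\mathcal S| .
\]
Summing over all possible sets,
\[
\E e^{D_c(z,v)/40}\le\sum_{\mathcal S}2^{|\mathcal S|/2}e^{-n|\mathcal S|}=\bigl(1+\sqrt2\,e^{-n}\bigr)^{2d}\le\exp(3de^{-n})\le e^{3\eta}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
(a) Fix a smooth $\vartheta:\R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. For $k\ge2$ and $s\in\{\pm1\}^k$, define on $\R^k$
\[
U_s(y)=\tfrac12|y|^2-\phi_s(y),\qquad\phi_s(y)=(k\log2)\prod_{i=1}^k\vartheta(ks_iy_i).
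\]
Both $\phi_s$ and $\nabla\phi_s$ vanish outside the open orthant $O_s=\{y:s_iy_i>0\text{ for all }i\}$, and in particular at $0$. The entries of $\nabla^2\phi_s$ are $O(k^3)$, so $\|\nabla^2U_s\|\le C_1k^4$ for a universal $C_1\ge1$. Since $0\le\phi_s\le k\log2$, the Holley--Stroock perturbation principle \cite[Chapter 5]{BGL} shows that $\mu_s\propto e^{-U_s}$ satisfies the log-Sobolev inequality with constant $2^{-k}$. On the set where all $s_iy_i\ge1/k$ we have $e^{\phi_s}=2^k$, and this set has standard Gaussian measure at least $2^{-k}(1-0.8/k)^k\ge2^{-k}/3$. Hence $\mu_s(O_s)\ge\frac{1/3}{1+1/3}=\frac14$.

Let $k$ be the largest integer with $C_1k^42^k\le\kappa$. For large $\kappa$ we have $6\le k\le\log_2\kappa\le d$ and $2^k\ge\kappa/(C\log^4\kappa)$. By rescaling space we may assume $m=2^{-k}$, and then $L\ge C_1k^4$. Split the coordinates into $b=\lfloor d/k\rfloor$ blocks of size $k$ and a remainder. Give block $j$ the law $\mu_{s^j}$ and the remainder the standard Gaussian law, and let $\mu$ be the product. The log-Sobolev inequality tensorizes, so Assumption~\ref{as:U} holds. Draw $s^1,\dots,s^b$ independently and uniformly, and answer all queries exactly.

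Let $N_j$ be the number of queries whose index lies in block $j$. Fix $j$ with $\E N_j\le Q/b$, and put $t=\lceil20Q/b\rceil$. Let $E$ be the event that $N_j\le t$ and that block $j$ of the output lies in $O_{s^j}$. The accuracy of the algorithm and Markov's inequality give $\pp(E)\ge\frac14-\frac1{10}-\frac1{20}=\frac1{10}$.

Now run the algorithm with the same randomness but with $\phi_{s^j}$ replaced by zero. Stop it if it attempts a $(t+1)$-st query with index in block $j$. Record block $j$ of each query point with index in that block, and block $j$ of the output if there is one. These at most $t+1$ points are independent of $s^j$. If none of them lies in $O_{s^j}$, the true run receives the same answers as this run for as long as the latter lasts, and $E$ does not occur. The orthants are disjoint, so $\pp(E)\le(t+1)2^{-k}$. Thus $20Q/b+2\ge2^k/10$. Since $k\ge6$ and $b\ge d/(2k)$, we conclude that $Q\ge b2^k/400\ge\kappa d/(C\log^5\kappa)$.

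\smallskip

(b) Assume $\sigma>0$, and let the noise be $\mathcal N(0,\sigma^2)$. For $\theta\in\{\pm m^{-1/2}\}^d$, the potential $U_\theta(x)=\frac m2|x-\theta|^2$ satisfies Assumption~\ref{as:U} with $G=1$. Fix $\theta$, and let $\theta'$ differ from it in coordinate $i$ only. The two targets give the event $\{x_i>0\}$ probabilities that differ by more than $0.68$. The two output laws are therefore at total variation distance at least $0.48$.

A query with index $i$ has answer laws at KL divergence $2m/\sigma^2$ under $\theta$ and $\theta'$, and any other query has identical answer laws. Let $N_i$ now count the queries with index $i$. By the chain rule, the KL divergence between the two transcripts is $(2m/\sigma^2)\E_\theta N_i$. By Pinsker's inequality it is at least $2(0.48)^2$. Hence $\E_\theta N_i\ge\sigma^2/(5m)$, and summing over $i$ finishes the proof.
\end{proof}

\begin{thebibliography}{99}

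\bibitem{AC} J.~M. Altschuler and S. Chewi, \emph{Faster high-accuracy log-concave sampling via algorithmic warm starts}, J. ACM \textbf{71} (2024).

\bibitem{ACshift} J.~M. Altschuler and S. Chewi, \emph{Shifted composition II: shift Harnack inequalities and curvature upper bounds}, arXiv:2401.00071.

\bibitem{ATW} M. Arnaudon, A. Thalmaier and F.-Y. Wang, \emph{Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below}, Bull. Sci. Math. \textbf{130} (2006).

\bibitem{ALZ} F. Ascolani, H. Lavenant and G. Zanella, \emph{Entropy contraction of the Gibbs sampler under log-concavity}, arXiv:2410.00858.

\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and geometry of Markov diffusion operators}, Springer, 2014.

\bibitem{BFR} J. Bierkens, P. Fearnhead and G. Roberts, \emph{The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data}, Ann. Statist. \textbf{47} (2019).

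\bibitem{BGKR} J. Bierkens, S. Grazzi, K. Kamatani and G. Roberts, \emph{The Boomerang sampler}, International Conference on Machine Learning, 2020.

\bibitem{Bremaud} P. Br\'emaud, \emph{Point processes and queues: martingale dynamics}, Springer, 1981.

\bibitem{CCDR} F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin, \emph{High-accuracy log-concave sampling with stochastic queries}, arXiv:2602.14342.

\bibitem{PBPS} F. Chen, S. Chewi, J. Lu and M.~S. Zhang, \emph{Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler}, arXiv:2609.06905.

\bibitem{cloud} F. Chen, S. Chewi, J. Lu and M.~S. Zhang, \emph{High-accuracy simulation of Picard HMC, part I: Gaussian cloud correction}, arXiv:2609.38710.

\bibitem{CCSW} Y. Chen, S. Chewi, A. Salim and A. Wibisono, \emph{Improved analysis for a proximal algorithm for sampling}, Conference on Learning Theory, 2022.

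\bibitem{FYC} J. Fan, B. Yuan and Y. Chen, \emph{Improved dimension dependence of a proximal algorithm for sampling}, Conference on Learning Theory, 2023.

\bibitem{GW} J. Goodman and J. Weare, \emph{Ensemble samplers with affine invariance}, Commun. Appl. Math. Comput. Sci. \textbf{5} (2010).

\bibitem{Guo} W. Guo, B. Yuan, Y. He, J. Liang, M. Tao and Y. Chen, \emph{Subpolynomial-query proximal sampling beyond log-concavity}, arXiv:2611.03442.

\bibitem{KV} Y. Kook and S.~S. Vempala, \emph{A unified complexity bound for logconcave sampling}, arXiv:2606.12694.

\bibitem{LST} Y.~T. Lee, R. Shen and K. Tian, \emph{Structured logconcave sampling with a restricted Gaussian oracle}, Conference on Learning Theory, 2021.

\bibitem{LL1} J. Lu and Y. Luo, \emph{Windowed thinning and query complexity for the bouncy particle and Zigzag samplers}, arXiv:2607.28413.

\bibitem{LL2} J. Lu and Y. Luo, \emph{R\'enyi mixing bounds for kinetic samplers via $L^2$ hypocoercivity}, arXiv:2611.03921.

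\bibitem{LW} J. Lu and L. Wang, \emph{Complexity of zigzag sampling algorithm for strongly log-concave distributions}, Stat. Comput. \textbf{32} (2022).

\bibitem{LWrate} J. Lu and L. Wang, \emph{On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms}, Ann. Appl. Probab. \textbf{32} (2022).

\bibitem{Maurey} B. Maurey, \emph{Some deviation inequalities}, Geom. Funct. Anal. \textbf{1} (1991).

\bibitem{MW} P. Monmarch\'e and L. Wang, \emph{On the entropic convergence for piecewise deterministic samplers: speedup and obstruction}, arXiv:2606.26086.

\bibitem{OAI} OpenAI, \emph{Subpolynomial query complexity for well-conditioned log-concave sampling}, preprint, github.com/openai/math, 2026.

\bibitem{Wang} F.-Y. Wang, \emph{Logarithmic Sobolev inequalities on noncompact Riemannian manifolds}, Probab. Theory Related Fields \textbf{109} (1997).

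\bibitem{YGC} B. Yuan, W. Guo and Y. Chen, \emph{Reflected proximal dynamics for accelerated high-accuracy log-concave sampling and beyond}, arXiv:2610.16248.

\bibitem{ZS} H. Zhou and T. Suzuki, \emph{Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities}, arXiv:2611.05813.

\end{thebibliography}

\end{document}
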